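\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Which Domains Have a Median Voter Theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under single-peaked preferences, every odd electorate has a Condorcet winner, the winner is the peak of an admissible preference, and the voters' peaks suffice to identify it. We characterize all domains of strict preferences over finitely many alternatives that have these three properties. They are the domains that admit, for every odd electorate, a single-valued \textit{peak-robust} rule whose values are admissible peaks. Our \textit{successor condition} presupposes no line, tree or connectedness, and can be checked in time polynomial in the size of the listed domain. When entire rankings are observed, the same condition characterizes the minimally rich domains on which every odd profile has a Condorcet winner, whether or not majority is transitive. The main step shows that on a minimally rich domain, if simple majority always has a winner, then every proper simple game always has a nonempty core. This implication fails for general domains. We also show that, unlike transitivity, the existence of a winner cannot be tested with any fixed number of voters.
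\end{abstract}

\section{Introduction}

\subsection{Motivation}
The median voter theorem \citep{black} solves a problem of existence and a problem of information at once. Some alternative defeats all others by majority, and a planner can find it without knowing anything below the voters' peaks. \citet{ny} turn the second feature into an axiom, \textit{peak-robustness}: whatever the unobserved parts of the preferences may be, no rejected alternative should defeat a selected one. They use it to characterize the median rule on the single-peaked domain, and they ask on which other domains robustness can support such a result.

We answer this question for single-valued rules. With an odd number of voters, a domain admits at most one single-valued peak-robust rule, so the whole problem is existence. That problem contains a classical one. If the domain has one preference for each peak, then peaks reveal everything, and we are asking whether every odd profile has a Condorcet winner.

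Value restriction \citep{sen} does not settle the classical problem. It characterizes transitivity of the majority relation, which amounts to having a winner in \emph{every subset} of alternatives. A winner in the whole set is compatible with cycles among the losers, as happens under single-peakedness on a tree \citep{demange}. Several sufficient conditions for such a winner are known. We know of no earlier structural condition that is necessary and sufficient, even for \textit{minimally rich} domains, in which every alternative is the peak of some admissible preference.

We treat both problems in one model, in which the planner observes peaks, entire rankings, or anything in between. The domain is an arbitrary set of strict preferences over finitely many alternatives. Besides robustness, we require only that the selected alternative be the peak of some admissible preference. On a minimally rich domain, this requirement is vacuous.

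Our main result, Theorem \ref{thm_main}, shows that three properties are equivalent. The first is that such a rule exists for every odd number of voters. The second is that such a rule still exists when simple majority is replaced by any decisive simple game, for example a majority of district majorities. The third is the \textit{successor condition}, which involves only intersections and inclusions among the sets of supporters in pairwise comparisons, and can be checked in polynomial time.

The passage from the first property to the second is the heart of the paper. Simple games can produce patterns of pairwise victories that no electorate produces under simple majority. Nevertheless, none of these additional patterns can destroy the winner. In particular, on a minimally rich domain, a median voter theorem for simple majority automatically gives a nonempty core under weighted voting, electoral colleges, bicameralism and every other proper simple game.

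Two further results mark the limits of the characterization. Transitivity can be tested on profiles of three voters, but Theorem \ref{thm_voters} shows that no fixed number of voters can test the existence of a winner, even on minimally rich domains. Proposition \ref{prop_general} shows that the passage from majority to simple games fails if the winner may be an alternative that no admissible preference ranks first.

Section \ref{sec_rules} sets up the model, and Section \ref{sec_robust} defines robustness and the successor condition. The results are stated in Section \ref{sec_main}. Section \ref{sec_conc} collects consequences and open questions. The longer proofs are in the Appendix.

\subsection{Related literature}
The classical domain conditions concern triples of alternatives \citep{ward,sen,senpattanaik}. Domains with a transitive majority relation, called Condorcet domains, are described through median graphs by \citet{puppeslinko}, building on \citet{nehringpuppe}. Domains that guarantee only a winner are called \textit{weak Condorcet domains} by \citet{faliszewski}, who point to their structure as a research challenge. Sufficient conditions include single-peakedness on a tree \citep{demange} and top monotonicity \citep{barberamoreno}. For preferences induced by distances, \citet{wendell} treat the rectilinear plane, and \citet{bandelt} characterizes the networks on which a majority solution always exists. Our condition applies to preferences with no geometric representation.

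Particular sufficient conditions have been extended from majority voting to simple games. For instance, \citet{nakamura} extends the condition of \citet{dummett} to all proper simple games. We show that under minimal richness the extension follows from the existence of majority winners alone. For transitivity, the corresponding statement is elementary: the three winning coalitions behind a cycle on a triple intersect pairwise, and one voter from each intersection gives a Condorcet paradox. Theorem \ref{thm_voters} shows that no such reduction to a few voters is available for our problem. The question of which patterns simple majority can produce is studied by \citet{nehringpivato}.

Another literature derives single-peakedness or its variants from the existence of desirable rules, under connectedness assumptions \citep{puppe,chatterjizeng} or for a given tree \citep{bp}. We make neither kind of assumption, and Example \ref{ex_five} shows that the resulting rule need not be the median of any median graph on the alternatives.

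Three tools come from elsewhere. The robust winner under simple majority is a necessary Condorcet winner in the sense of \citet{konczak}. Exchanging minimal winning coalitions for their complements, and the game used in Lemma \ref{lem_succ}, are standard constructions for maximal linked systems \citep{vandevel}. Finally, the successor condition resembles the improvement step of abstract linear programming \citep{sharirwelzl}. The proofs of our theorems are self-contained.

\section{Voting rules}\label{sec_rules}

\subsection{Domains and information}
Let $X$ be a finite set of $K\ge2$ alternatives. A \textbf{domain} $\D$ is a nonempty set of strict linear orders on $X$. The top alternative of a preference is its \textbf{peak}, and $X^*$ denotes the set of peaks of preferences in $\D$. The domain is \textbf{minimally rich} if $X^*=X$.

For an electorate $N=\{1,\dots,n\}$, a social choice function (SCF) is a map $f:\D^n\to X$. An alternative is the \textbf{Condorcet winner} at $P\in\D^n$ if, against each other alternative, more than $n/2$ voters prefer it. We call $\D$ a \textbf{weak Condorcet domain} if every profile with an odd number of voters has a Condorcet winner.

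The standard example is the following. A preference is single-peaked on a tree with vertex set $X$ if it decreases along every path starting at its peak.

\begin{proposition}\label{prop_tree}\citep{demange}
If $n$ is odd and all preferences are single-peaked on a common tree, then the median of the peaks in that tree is the Condorcet winner.
\end{proposition}

An \textbf{information structure} is a partition $T$ of $\D$ into \textbf{types}, such that preferences of the same type have the same peak. The planner observes the type $t(P_i)$ of each voter. Under \textbf{peak information}, there is one type for each peak. Under \textbf{full information}, each preference is its own type. Ballots listing the top few alternatives give intermediate cases.

For distinct $x,y\in X$, the set of \textbf{sure supporters} of $x$ against $y$ is
\[
S(x,y)=\{t\in T\mid \text{every preference in } t \text{ ranks } x \text{ above } y\}.
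\]
The sets $S(x,y)$ and $S(y,x)$ are disjoint, and a type with peak $x$ belongs to $S(x,y)$ for every $y\ne x$. For $H\subseteq T$, we write $H^c=T\setminus H$.

\subsection{Simple games}
A family of sets is \textbf{intersecting} if any two of its members, distinct or not, have a common element. A \textbf{proper game} on a nonempty finite set $E$ is a nonempty intersecting family of subsets of $E$ that is closed under taking supersets. It is \textbf{decisive} if it contains one member of each pair of complementary subsets. Simple majority is a proper game on $N$, and it is decisive when $n$ is odd.

We use two elementary facts. An intersecting family that contains one member of each complementary pair is automatically closed under supersets. Moreover, every intersecting family is contained in a decisive game, since a maximal intersecting family is decisive.

Let $\V$ be a proper game on $N$. Its \textbf{core} at $P$ consists of the alternatives $x$ for which there is no $y$ with $\{i\mid yP_ix\}\in\V$. We call $x$ a \textbf{robust winner} of $\V$ at $P$ if
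\[
\{i\in N\mid t(P_i)\in S(x,y)\}\in\V\qquad\text{for all } y\ne x.
\]
Since $\V$ is intersecting, there is at most one robust winner, and it lies in the core.

\section{Robustness}\label{sec_robust}
Fix a domain $\D$ and an information structure $T$. We consider two axioms for an SCF $f$.

\begin{itemize}
\item[] \textbf{Robustness}: If $P,P'\in\D^n$ satisfy $t(P_i)=t(P'_i)$ for all $i$, then no alternative is preferred to $f(P)$ by more than $n/2$ voters at $P'$.

\item[] \textbf{Peak-valuedness}: $f(P)\in X^*$ for all $P\in\D^n$.
\end{itemize}

Under peak information, \textit{robustness} is the peak-robustness axiom of \citet{ny} for single-valued rules. Under full information and with $n$ odd, it says that $f$ always selects a Condorcet winner. \textit{Peak-valuedness} does not require the outcome to be the peak of a voter who is present, and it always holds on a minimally rich domain.

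\begin{lemma}\label{lem_robust}
Let $n$ be odd. An SCF $f$ is \textit{robust} if and only if $f(P)$ is the robust winner of simple majority at every $P\in\D^n$. In particular, there is at most one \textit{robust} SCF.
\end{lemma}

\begin{proof}
Fix $P$, let $x=f(P)$, and take $y\ne x$. A voter whose type is in $S(x,y)$ prefers $x$ to $y$ at every profile with the same types as $P$. Every other voter has a preference of her own type that ranks $y$ above $x$. Hence the largest possible support for $y$ against $x$ is the number of voters with types outside $S(x,y)$. Since $n$ is odd, this number is at most $n/2$ exactly when more than $n/2$ voters have types in $S(x,y)$.
\end{proof}

We now state the condition on the domain. Choose a reference preference $P^0\in\D$, and let $t^0$ be its type. For $x\in X$, define
\[
\cA(x)=\{S(x,y)\mid y\ne x,\ t^0\notin S(x,y)\}.
\]
These are the sets of types that must prevail without the reference type if $x$ is to win. A family $\cC$ of subsets of $T$ \textbf{secures} $z$ if every member of $\cA(z)$ contains a member of $\cC$.

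\begin{itemize}
\item[] \textbf{Successor condition at $P^0$}: For every $x\in X^*$ and every $y\in X\setminus\{x\}$ with $t^0\in S(x,y)$, if the family
\[
\cC(x,y)=\cA(x)\cup\{S(x,y)^c\}
\]
is intersecting, then it secures some $z\in X^*$ with $xP^0z$.
\end{itemize}

To read the condition, suppose that $x$ wins all comparisons in which it cannot count on the reference type, but fails in one in which it can. The coalitions responsible for this must then suffice for some peak further down the reference ranking to win all of its own comparisons of the first kind.

As an illustration, take all preferences that are single-peaked on a tree, with peak information, and root the tree at the peak of $P^0$. For $x$ other than the root, the only member of $\cA(x)$ is the subtree rooted at $x$. If $t^0\in S(x,y)$, then $y$ is a descendant of $x$, and $S(x,y)^c$ is the subtree rooted at the child of $x$ that leads to $y$. This child is the required successor.

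\section{Main results}\label{sec_main}

\begin{theorem}\label{thm_main}
For any domain $\D$ and information structure $T$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every odd $n$, there is a \textit{robust} and \textit{peak-valued} SCF.
\item[(ii)] For some odd $n\ge K^{K/2+2}$, there is a \textit{robust} and \textit{peak-valued} SCF.
\item[(iii)] Every decisive game on every finite electorate has a robust winner in $X^*$ at every profile.
\item[(iv)] The successor condition holds at some $P^0\in\D$.
\item[(v)] The successor condition holds at every $P^0\in\D$.
\end{enumerate}
Given the list of preferences and their types, these properties can be tested in $O(K^5|\D|)$ operations.
\end{theorem}

The difficult implication is from (ii) to (iii). Every electorate induces a weighted majority game on the types, but a decisive game need not be weighted. For example, four sets of types can intersect pairwise although no type belongs to more than two of them. Some decisive game contains all four, while no electorate makes all four majorities.

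The proof has a local step and a global step. Locally, we consider the games obtained by reversing some coalitions independently of each other. These games form a cube, on which each alternative wins on a subcube. We take an alternative $x$ with a smallest subcube, and a preference with peak $x$. We show that the alternative this preference ranks second among the local winners has a subcube that merges with that of $x$. By induction, the entire cube has winners as soon as its attainable vertices do. Globally, we suppose that some game has no winner and choose one that is closest to being weighted, in the sense of least squares. It lies in a cube to which the local step applies, which gives a contradiction.

With full information, Theorem \ref{thm_main} answers the classical question for minimally rich domains.

\begin{corollary}\label{cor_wc}
For a minimally rich domain $\D$, the following are equivalent.
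\begin{enumerate}
\item[(a)] $\D$ is a weak Condorcet domain.
\item[(b)] Every proper game on every finite electorate has a nonempty core at every profile.
\item[(c)] Under full information, the successor condition holds at some, or equivalently every, $P^0\in\D$.
\end{enumerate}
In particular, minimally rich weak Condorcet domains can be recognized in polynomial time from the list of their preferences.
\end{corollary}

\begin{proof}
By Lemma \ref{lem_robust}, (a) is statement (i) under full information, so it is equivalent to (c) and to (iii). Given (iii), extend a proper game to a decisive one. The robust winner of the extension lies in the core of the original game, which gives (b). Applying (b) to simple majority gives (a).
\end{proof}

The next example shows that the characterization reaches beyond the familiar domains.

\begin{example}\label{ex_five}
Let $X=\{a,b,c,d,e\}$, and let $\D$ consist of the rankings
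\[
abced,\qquad baced,\qquad cbdae,\qquad decab,\qquad eadbc,
\]
written from best to worst. Identify each type with its peak, and put $H_1=\{d,e\}$, $H_2=\{c,d\}$ and $H_3=\{b,c\}$. Then
\begin{gather*}
S(e,a)=S(e,b)=S(e,c)=S(d,b)=S(d,c)=H_1,\\
S(c,a)=S(c,b)=S(d,a)=S(d,e)=H_2,\qquad S(b,a)=H_3,
\end{gather*}
and reversing a pair gives the complement. For $P^0=abced$, we have
\[
\cA(a)=\emptyset,\quad \cA(b)=\{H_3\},\quad \cA(c)=\{H_2\},\quad \cA(e)=\{H_1\},\quad \cA(d)=\{H_1,H_2\}.
\]
For $x\in\{a,b,c\}$, a successor is $e$, $c$ or $b$ according as $S(x,y)^c$ is $H_1$, $H_2$ or $H_3$. For $x=e$, the successor is $d$, and for $x=d$ there is nothing to check. Hence a peak-robust SCF $f$ exists for every odd $n$.

Majority is not transitive, since three voters with peaks $a,c,d$ produce a cycle on $\{a,b,d\}$. Moreover,
\[
f(a,b,c)=b,\qquad f(a,c,d)=c,\qquad f(a,b,d)=a.
\]
Suppose that $f$ were the median of a median graph on $X$, that is, the unique vertex lying on a shortest path between each two of its three arguments. The first two equalities would put $b$ on a shortest path from $a$ to $d$, contradicting the third. In particular, the winner is not the median peak on any line or tree.
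\end{example}

One might hope for a criterion that, like value restriction, inspects a bounded number of voters or preferences at a time. No such criterion exists.

\begin{theorem}\label{thm_voters}
For every $k\ge1$, there is a domain on $2k+1$ alternatives, each of which is the peak of exactly one preference, with the following properties. Some profile of $2k+1$ voters has no Condorcet winner. Every odd profile with fewer than $2k+1$ voters, or with at most $k+1$ distinct preferences, has one.
\end{theorem}

Peak information and full information coincide on these domains, so Theorem \ref{thm_voters} applies to both. For $k=1$, the construction is the Condorcet paradox.

Finally, we examine what happens without \textit{peak-valuedness}. The successor condition still describes stability under all proper games, but simple majority alone no longer implies it.

\begin{proposition}\label{prop_general}
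\leavevmode
\begin{enumerate}
\item[(a)] Let $\D$ be any domain and $P^0\in\D$. Every proper game on every finite electorate has a nonempty core at every profile if and only if, under full information, the successor condition at $P^0$ holds with $X$ in place of $X^*$.
\item[(b)] There is a domain that admits a peak-robust SCF for every odd $n$, although some decisive game has an empty core at some profile.
\end{enumerate}
\end{proposition}

\section{Concluding remarks}\label{sec_conc}
Several features of the single-peaked model carry over to every domain satisfying the successor condition. We assume that condition in the next three subsections.

\subsection{Strategy-proofness}
By Theorem \ref{thm_main}, each decisive game $\V$ defines an SCF that selects its robust winner. No coalition can make all of its members strictly better off by misreporting. The usual argument for Condorcet winners applies. If the outcome is $x$ and all deviators prefer $y$, then none of them has a true type in $S(x,y)$. The voters who report types in $S(x,y)$ therefore still form a member of $\V$ after the deviation, so $y$ cannot win.

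\subsection{Even electorates}
When $n$ is even, extend simple majority to a decisive game. Its robust winner is never defeated by a strict majority at any profile with the observed types. Thus a \textit{robust} and \textit{peak-valued} SCF also exists for every even electorate, although it need not be unique.

\subsection{Quantile rules and outliers}
Let $n=2m+1$ and $0\le Q\le m$. Let $F^Q(P)$ consist of the alternatives $x\in X^*$ such that, for each $y\ne x$, at least $Q+1$ voters have types in $S(x,y)$. On the full single-peaked domain with peak information, this is the interval from the $(Q+1)$-st smallest to the $(Q+1)$-st largest peak. For $Q\ge1$, it is the symmetric quantile rule of \citet{ny}.

In general, $F^Q(P)$ is exactly the set of outcomes of the robust SCF that can be reached by adding $n-2Q-1$ voters with arbitrary admissible preferences. Indeed, a majority of the enlarged electorate needs $n-Q$ votes, of which at least $Q+1$ must come from the original voters. Conversely, each $x\in F^Q(P)$ wins when all added voters have peak $x$. Quantile rules thus record how far outliers can move the winner, even when the alternatives have no order.

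\subsection{Open questions}
We have not characterized the weak Condorcet domains whose winners may lie outside $X^*$. Proposition \ref{prop_general} shows that they need a different criterion. Nor have we classified set-valued peak-robust rules. Finally, the threshold in Theorem \ref{thm_main}(ii) must grow at least linearly in $K$ by Theorem \ref{thm_voters}, and we do not know whether a polynomial threshold suffices.

\begin{center}
\Large{\bf Appendix}
\end{center}
\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Omitted proofs}
We work with decisive games on the set $T$ of types. An alternative $x$ \textbf{wins} such a game $\W$ if $S(x,y)\in\W$ for all $y\ne x$. The game is \textbf{solved} if some $x\in X^*$ wins it.

For $w\in\mathbb{R}^T_+$ and $H\subseteq T$, write $w(H)=\sum_{t\in H}w_t$, and define the \textbf{margin} of $H$ by
\[
\mu_H(w)=w(H)-w(H^c).
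\]
If no margin is zero, then $\W(w)=\{H\mid\mu_H(w)>0\}$ is a decisive game, which we call \textbf{weighted}. We write $\mathbf{1}_H$ for the indicator vector of $H$, and $\mathbf{e}_t$ for that of $\{t\}$.

\subsection{Proof of Theorem \ref{thm_main}}
The proof uses four lemmas. The first passes from one large electorate to all weighted games.

\begin{lemma}\label{lem_weighted}
If (ii) holds, then every weighted game on $T$ is solved.
\end{lemma}

\begin{proof}
Let $n$ be as in (ii), and suppose that $\W(w)$ is not solved. For each $x\in X^*$, choose $y$ with $S(x,y)\notin\W(w)$, and put $G_x=S(x,y)^c$. The polyhedron
\[
\{v\in\mathbb{R}^T_+\mid \mu_{G_x}(v)\ge1\text{ for all }x\in X^*\}
\]
contains a multiple of $w$, so it has an extreme point $v$. This point has $r$ positive coordinates, where $1\le r\le K$. They solve a nonsingular $r\times r$ system with coefficients $\pm1$ and right-hand sides $1$. By Cramer's rule and Hadamard's inequality, each is at most $r^{r/2}$. Hence $v(T)\le K^{K/2+1}$.

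At the vector $nv/v(T)$, every $G_x$ has margin at least $K$. Round the positive coordinates up or down to integers with sum $n$. Each margin changes by less than $K$. We obtain a profile of $n$ voters at which every $G_x$ holds a strict majority, so no $x\in X^*$ is a robust winner. By Lemma \ref{lem_robust}, this contradicts (ii).
\end{proof}

The next lemma is the local step. Let $H_1,\dots,H_d$, with $d\ge0$, be nonempty proper subsets of $T$. We say that they \textbf{cross} if, for $i\ne j$, each of $H_i,H_i^c$ meets each of $H_j,H_j^c$. In that case, we call the $2d$ sets $H_i,H_i^c$ \textbf{sides}. Two sides are disjoint only if they are complementary. A \textbf{vertex} is a set $\sigma$ of sides containing exactly one of $H_i,H_i^c$ for each $i$. It is \textbf{attainable} if some $w\in\mathbb{R}^T_+$ gives all of its members a positive margin.

\begin{lemma}\label{lem_cube}
Suppose that $H_1,\dots,H_d$ cross. Let $Y$ be a finite set, let $\succ_t$ be a strict linear order on $Y$ for each $t\in T$, and let $L_y$ be a set of sides for each $y\in Y$. Assume that
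\begin{enumerate}
\item[(a)] for each $y\in Y$, some type $t_y$ belongs to every member of $L_y$;
\item[(b)] for distinct $x,y\in Y$, the set $A_{xy}=\{t\mid x\succ_ty\}$ belongs to $L_x$.
\end{enumerate}
Say that $y$ \textbf{covers} a vertex $\sigma$ if $L_y\subseteq\sigma$. If every attainable vertex is covered, then every vertex is covered.
\end{lemma}

\begin{proof}
We use induction on $|Y|$. The sides containing a given type form an attainable vertex, so $Y\ne\emptyset$. If $Y=\{y\}$, it follows that each member of $L_y$ contains every type. Since sides are proper subsets of $T$, we have $L_y=\emptyset$, and every vertex is covered. From now on, let $|Y|\ge2$.

\medskip
\underline{Step 1}: \textit{Let $y\in Y$, $G\in L_y$ and $w\in\mathbb{R}^T_+$. Suppose that $\mu_G(w)=0$ and that every other member of $L_y$ has a positive margin at $w$. Then there is $u\ne y$ such that $A_{yu}=G$ and $\mu_H(w)\ge0$ for all $H\in L_u$.}

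Add a small weight to a type in $G^c$, and then much smaller generic positive weights to all types. At the resulting vector $w'$, the margin of $G$ is negative, no side has margin zero, and every margin that was nonzero at $w$ keeps its sign. The sides with positive margins at $w'$ form an attainable vertex $\sigma$, which some $u$ covers. The only member of $L_y$ outside $\sigma$ is $G$, so $u\ne y$. By (b), $A_{yu}\in L_y$, and its complement $A_{uy}$ belongs to $L_u\subseteq\sigma$. Hence $A_{yu}=G$. The members of $L_u$ have positive margins at $w'$, and therefore nonnegative margins at $w$.

\medskip
Now choose $x\in Y$ with $|L_x|$ as large as possible. By (a) and (b), the order $\succ_{t_x}$ ranks $x$ first. Let $y$ be the element it ranks second, and put $A=A_{yx}$. Then $A\in L_y$, $A^c\in L_x$, $t_y\in A$ and $t_x\in A^c$. The choice of $y$ gives
\begin{equation}\label{eq_second}
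u\ne y\ \text{ and }\ t_x\notin A_{yu}\quad\Longrightarrow\quad u=x.
\end{equation}

\underline{Step 2}: \textit{Every member of $L_y\setminus\{A\}$ contains $t_x$.}

Suppose that $G\in L_y$ and $t_x\notin G$. Let $w=\mathbf{1}_{G^c}+|G^c|\,\mathbf{e}_{t_y}$, so that $w(G)=w(G^c)=|G^c|$. Any other $H\in L_y$ contains $t_y$ and, being a side different from $G$, meets $G^c$. Thus $w(H)\ge|G^c|+1$, and $H$ has a positive margin. Step 1 gives $u\ne y$ with $A_{yu}=G$. By \eqref{eq_second}, $u=x$, so $G=A$.

\medskip
\underline{Step 3}: $L_x\setminus\{A^c\}\subseteq L_y\setminus\{A\}$.

Take $B\in L_x\setminus\{A^c\}$. Since $t_x\in B$, we have $B\ne A$. Suppose that $B\notin L_y$. Then $B^c$ meets every member of $L_y$, and it also meets $A^c$. Put
\[
p=|A\cap B^c|\ge1,\qquad q=|A^c\cap B^c|\ge1,
\]
and consider the nonnegative vector
\[
w=\mathbf{1}_{B^c}+\Bigl(p-\frac14\Bigr)\mathbf{e}_{t_x}+\Bigl(q-\frac14\Bigr)\mathbf{e}_{t_y}.
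\]
We have $w(A)=w(A^c)=p+q-\frac14$, which is half of the total weight. Since $w(B^c)\ge p+q$, the margin of $B$ is negative.

Each $H\in L_y\setminus\{A\}$ meets $B^c$, contains $t_y$, and contains $t_x$ by Step 2. Adding the contributions of the three terms of $w$ gives $w(H)\ge p+q+\frac12$, so $H$ has a positive margin. Step 1 now gives $u\ne y$ such that $A_{yu}=A$ and every member of $L_u$ has a nonnegative margin. By \eqref{eq_second}, $u=x$. This is a contradiction, because $B\in L_x$.

\medskip
\underline{Step 4}: \textit{Merging $x$ and $y$.}

Since $|L_x|\ge|L_y|$, the inclusion in Step 3 is an equality. Denote the common set by $L$. Every vertex contains $A$ or $A^c$, so a vertex is covered by $x$ or $y$ exactly when it contains $L$.

Delete $x$ from $Y$ and from the orders, and replace $L_y$ by $L$. The set of covered vertices is unchanged, and (a) still holds. For $u\notin\{x,y\}$, \eqref{eq_second} shows that $A_{yu}\ne A$, so $A_{yu}\in L$. Thus (b) still holds, and the induction hypothesis completes the proof.
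\end{proof}

We turn to the global step.

\begin{lemma}\label{lem_global}
If every weighted game on $T$ is solved, then every decisive game on $T$ is solved.
\end{lemma}

\begin{proof}
We first describe how Lemma \ref{lem_cube} applies to games. Let $\W$ be a decisive game, and let $H_1,\dots,H_d$ be distinct inclusion-minimal members of $\W$ such that
\begin{equation}\label{eq_union}
H_i\cup H_j\ne T\qquad\text{for all } i,j, \text{ including } i=j.
\end{equation}
These sets cross: they intersect, none contains another, and their complements intersect. For a vertex $\sigma$, define
\[
\W_\sigma=(\W\setminus\{H_1,\dots,H_d\})\cup\sigma.
\]
This family contains exactly one member of each complementary pair. By minimality, $H_i^c$ meets every member of $\W$ other than $H_i$, and by \eqref{eq_union} it meets every $H_j^c$. Hence $\W_\sigma$ is a decisive game.

\medskip
\underline{Claim}: \textit{If $\W_\sigma$ is solved for every attainable $\sigma$, then $\W$ is solved.}

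Let $Y$ consist of the members of $X^*$ that win at least one game $\W_\sigma$. For $y\in Y$, let $L_y$ be the set of sides of the form $S(y,z)$ with $z\in X\setminus\{y\}$. A set $S(y,z)$ that is not a side belongs to some $\W_\sigma$, and hence to all of them. Thus $y$ wins $\W_\sigma$ exactly when $L_y\subseteq\sigma$. Since $y\in X^*$, there is a type $t_y$ with peak $y$, and this gives assumption (a) of Lemma \ref{lem_cube}.

Let $\succ_t$ be the restriction to $Y$ of any preference of type $t$, and take distinct $x,y\in Y$. The set $S(x,y)$ belongs to a game that $x$ wins. It does not belong to a game that $y$ wins, since it is disjoint from $S(y,x)$. Therefore $S(x,y)$ is a side, and likewise $S(y,x)$ is a side. Being disjoint, they are complementary. It follows that $\{t\mid x\succ_ty\}=S(x,y)\in L_x$, which is assumption (b).

By Lemma \ref{lem_cube}, every $\W_\sigma$ is solved. Taking $\sigma=\{H_1,\dots,H_d\}$ proves the Claim.

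\medskip
Suppose now that some decisive game is not solved. Define
\[
\Phi(\W,w)=\sum_{H\in\W}\bigl(\min\{0,\mu_H(w)\}\bigr)^2.
\]
Choose $(\W,w)$ to minimize $\Phi$ over all unsolved decisive games $\W$ and all $w\ge\mathbf{1}_T$. The minimum exists. There are finitely many games, and for each of them we are minimizing the squared norm over the set
\[
\{s\in\mathbb{R}^{\W}\mid\text{for some } w\ge\mathbf{1}_T,\ s_H\ge-\mu_H(w)\text{ for all }H\in\W\},
\]
which is a projection of a nonempty polyhedron and hence closed.

\medskip
\underline{Case 1}: $\Phi(\W,w)=0$.

Every member of $\W$ has a nonnegative margin. Let $H_1,\dots,H_d$ be the members with margin zero. All weights are positive, so a proper subset of $H_i$ has a negative margin, and $H_i$ is minimal in $\W$. The sets $H_i$ and $H_j$ intersect and each carries half of the weight, so \eqref{eq_union} holds.

If $v$ attains a vertex $\sigma$, then for small $\varepsilon>0$ every member of $\W_\sigma$ has a positive margin at $w+\varepsilon v$. Thus $\W_\sigma$ is weighted, and hence solved. By the Claim, $\W$ is solved, a contradiction.

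\medskip
\underline{Case 2}: $\Phi(\W,w)>0$.

Let $\W^-$ be the nonempty family of members of $\W$ with negative margins. Let $H_1,\dots,H_d$ be the minimal members of $\W$ that lie in $\W^-$. Margins are monotone under inclusion, so every member of $\W^-$ contains some $H_i$. Each $H_i$ carries less than half of the weight, so \eqref{eq_union} holds.

Put $\sigma^*=\{H_1,\dots,H_d\}$. For $\sigma\ne\sigma^*$, the game $\W_\sigma$ is obtained by replacing some sets with negative margins by sets with positive margins. Thus $\Phi(\W_\sigma,w)<\Phi(\W,w)$, and $\W_\sigma$ is solved by the choice of $(\W,w)$.

The remaining vertex $\sigma^*$ is not attainable. If $v\in\mathbb{R}^T_+$ attained it, then every member of $\W^-$ would have a positive margin at $v$. Since $s\mapsto(\min\{0,s\})^2$ is differentiable, we would have
\[
\frac{\partial}{\partial\varepsilon}\Phi(\W,w+\varepsilon v)\Big|_{\varepsilon=0}
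=2\sum_{H\in\W^-}\mu_H(w)\mu_H(v)<0,
\]
contrary to the choice of $w$. Hence $\W_\sigma$ is solved for every attainable $\sigma$. By the Claim, $\W$ is solved, again a contradiction.
\end{proof}

The last lemma connects games with the successor condition.

\begin{lemma}\label{lem_succ}
Let $P^0\in\D$, and let $Z$ be either $X^*$ or $X$. Every decisive game on $T$ is won by a member of $Z$ if and only if the successor condition at $P^0$ holds with $Z$ in place of $X^*$.
\end{lemma}

\begin{proof}
Suppose that the condition holds, and let $\W$ be a decisive game. Among the alternatives $x\in Z$ with $\cA(x)\subseteq\W$, choose the one that $P^0$ ranks lowest. There is at least one, since $\cA(x)=\emptyset$ when $x$ is the peak of $P^0$.

If $x$ does not win, then $S(x,y)\notin\W$ for some $y$. This set is not in $\cA(x)$, so it contains $t^0$. Moreover, $\cC(x,y)\subseteq\W$, so $\cC(x,y)$ is intersecting and secures some $z\in Z$ with $xP^0z$. As $\W$ is closed under supersets, $\cA(z)\subseteq\W$. This contradicts the choice of $x$.

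Conversely, suppose that every decisive game is won by a member of $Z$. Take $x\in Z$ and $y\ne x$ such that $t^0\in S(x,y)$ and $\cC=\cC(x,y)$ is intersecting. No member of $\cC$ contains $t^0$. Define
\[
\W=\{H\mid t^0\notin H,\ H\text{ contains a member of }\cC\}\cup\{H\mid t^0\in H,\ H\text{ meets every member of }\cC\}.
\]
This family is intersecting, includes $\cC$, and contains exactly one member of each complementary pair. It is therefore a decisive game, won by some $z\in Z$.

The members of $\cA(z)$ belong to $\W$ and omit $t^0$, so $\cC$ secures $z$. We have $z\ne x$, because $S(x,y)^c\in\W$. If $zP^0x$, then $t^0\notin S(x,z)$, so $S(x,z)\in\cA(x)\subseteq\W$. This is impossible, because the disjoint set $S(z,x)$ also belongs to $\W$. Hence $xP^0z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
A decisive game $\V$ on $N$ and a profile $P$ induce the decisive game
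\[
\{H\subseteq T\mid\{i\in N\mid t(P_i)\in H\}\in\V\}
\]
on $T$. An alternative wins this game exactly when it is the robust winner of $\V$ at $P$. Every decisive game on $T$ arises in this way, from an electorate with one voter of each type. Thus (iii) says precisely that every decisive game on $T$ is solved.

Clearly, (i) implies (ii). Lemmas \ref{lem_weighted} and \ref{lem_global} show that (ii) implies (iii), and Lemma \ref{lem_robust} shows that (iii) implies (i). By Lemma \ref{lem_succ} with $Z=X^*$, (iii) is equivalent to each of (iv) and (v).

Finally, all sets $S(x,y)$ can be computed in $O(K^2|\D|)$ operations. To test (iv), it suffices to fix any one $P^0$. There are at most $K^2$ families $\cC(x,y)$, each with at most $K$ members. For each family, we check $O(K^2)$ intersections, and $O(K^2)$ inclusions for each of at most $K$ possible successors. Each check takes $O(|T|)$ operations, and $|T|\le|\D|$.
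\end{proof}

\subsection{Proof of Theorem \ref{thm_voters}}
\begin{proof}
Let $X=\{a,b_1,\dots,b_k,c_1,\dots,c_k\}$. The preferences are listed below from best to worst, with a hat marking an omitted entry:
\[
\begin{array}{ll}
a,\ \ b_k,\dots,b_1,\ \ c_1,\dots,c_k; & \\[3pt]
b_1,\dots,b_k,\ \ c_1,\dots,c_k,\ \ a; & \\[3pt]
b_j,\ \ a,\ \ b_k,\dots,\widehat{b_j},\dots,b_1,\ \ c_1,\dots,c_k & (2\le j\le k);\\[3pt]
c_j,\ \ c_1,\dots,\widehat{c_j},\dots,c_k,\ \ b_1,\dots,\widehat{b_j},\dots,b_k,\ \ a,\ \ b_j\quad & (1\le j\le k).
\end{array}
\]
Identify each type with its peak, and put
\[
C=\{c_1,\dots,c_k\},\qquad A=C\cup\{b_1\},\qquad B_j=(A\setminus\{c_j\})\cup\{b_j\}.
\]
For all $i,j$ and all $l>j$, the list gives
\[
S(c_i,a)=A,\qquad S(c_i,b_j)=C,\qquad S(b_j,a)=S(b_j,b_l)=B_j,\qquad S(c_l,c_j)=\{c_l\}.
\]
Consider a profile of $n=2m+1$ voters, and let $w_t$ count the voters of type $t$. There are three cases.

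If $C$ has a majority, then so does $A$, and every $c_i$ defeats $a$ and all $b_j$. The Condorcet winner is $c_l$ if a single type $c_l$ has a majority, and $c_1$ otherwise.

If $C$ has no majority but some $B_j$ does, take the smallest such $j$. Then $b_j$ is the Condorcet winner.

If none of $C,B_1,\dots,B_k$ has a majority, then $a$ defeats every $b_j$, and every $b_j$ defeats every $c_i$. The only possible winner is $a$, and it wins exactly when $A$ has no majority.

Hence there is no Condorcet winner if and only if
\begin{equation}\label{eq_fail}
w(A)\ge m+1,\qquad w(C)\le m,\qquad w(B_j)\le m\ \text{ for all } j.
\end{equation}
One voter of each type in $A$, together with $k$ voters of type $a$, satisfies \eqref{eq_fail} with $m=k$.

Conversely, suppose that \eqref{eq_fail} holds. For each of the $k+1$ types $t\in A$, the set $A\setminus\{t\}$ is contained in $C$ or in some $B_j$, so $w(A\setminus\{t\})\le m$. Summing over $t$ gives
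\[
k(m+1)\le k\,w(A)\le(k+1)m.
\]
Thus $m\ge k$, that is, $n\ge2k+1$. Every type in $A$ is present, since $w(A\setminus\{t\})<w(A)$. Some type outside $A$ is also present, since $w(A)\le(k+1)m/k\le2m<n$. The profile therefore has at least $k+2$ distinct preferences.
\end{proof}

\section{The role of peak-valuedness}
\begin{proof}[Proof of Proposition \ref{prop_general}]
(a) Under full information, an alternative lies in the core of a decisive game exactly when it is the robust winner. Every proper game extends to a decisive one, and extending a game can only shrink its core. By the first paragraph of the proof of Theorem \ref{thm_main}, all cores are therefore nonempty exactly when every decisive game on $T$ is won by some alternative. Now apply Lemma \ref{lem_succ} with $Z=X$.

(b) We start with five alternatives and six preferences, indexed by the two-element subsets of $\{1,2,3,4\}$:
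\[
\begin{array}{ll@{\qquad\qquad}ll}
12: & z_3\,z_4\,z_2\,z_1\,z_5 & 14: & z_2\,z_3\,z_5\,z_4\,z_1\\
13: & z_2\,z_4\,z_3\,z_1\,z_5 & 24: & z_1\,z_3\,z_5\,z_4\,z_2\\
23: & z_1\,z_4\,z_3\,z_2\,z_5 & 34: & z_1\,z_2\,z_5\,z_4\,z_3
\end{array}
\]
Treat each preference as a type, and let $A_i$ be the set of types whose index contains $i$. Then
\[
S(z_j,z_i)=A_i\ \ (i<j\le4),\qquad S(z_5,z_4)=A_4,\qquad S(z_5,z_i)=\{i4\}\subseteq A_i\ \ (i\le3).
\]
Each type belongs to exactly two of $A_1,\dots,A_4$, so these four sets cannot all have majorities. At an odd profile, let $i$ be the first index for which $A_i$ has no majority. Then $z_i$ is the Condorcet winner.

On the other hand, $A_1,\dots,A_4$ intersect pairwise. With one voter of each type, some decisive game contains all four. In this game, $z_{i+1}$ defeats $z_i$ through $A_i$ for $i\le4$, and $z_1$ defeats $z_5$ through $A_2$. Its core is empty.

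It remains to make the types observable from peaks. For each type $t$, add an alternative $o_t$ that $t$ ranks first and the other five types rank below $z_1,\dots,z_5$, completing the rankings arbitrarily. Peak information now coincides with full information. If some type $t$ has a majority, then $o_t$ is the Condorcet winner. Otherwise, the previous winner defeats every new alternative and remains the winner. Thus a peak-robust SCF exists for every odd $n$.

In the game above, the five voters other than $t$ include some $A_i$, so $z_1$ defeats $o_t$. The core is therefore still empty.
\end{proof}

\end{document}
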